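\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{A short proof that the Hessian score bounds\\ conditional mutual information, with the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional dependence between two continuous random variables can be measured by their conditional mutual information, or by the mean square of a mixed derivative of the joint log-density. Baptista, Marzouk, Morrison, and Zahm proved that the first quantity is at most $C_0^2$ times the second, where $C_0$ bounds the logarithmic Sobolev constants of certain conditional densities. Their argument tensorizes the logarithmic Sobolev inequality and then estimates a gradient in two directions. We give a simpler proof, which applies one univariate inequality in each variable and needs no tensorization. Under the same assumptions it yields the constant $C_0^2/2$, which is optimal.
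\end{abstract}

\section{Introduction}\label{sec:int}

Let $\bm{Z}=(Z_1,\dots,Z_d)$ be a random vector with a strictly positive density $\pi$ on $\mathbb{R}^d$. We write $\bm{Z}_{-i}$ and $\bm{Z}_{-ij}$ for this vector with the indicated components deleted. The minimal undirected graphical model of $\bm{Z}$ joins nodes $i$ and $j$ unless $Z_i$ and $Z_j$ are independent given $\bm{Z}_{-ij}$. A natural weight for this edge is the conditional mutual information (CMI), whose evaluation involves marginalizing $\pi$. Building on \citet{morrison2017}, \citet{baptista2024} introduced a \emph{Hessian score} that involves only derivatives of $\log\pi$. Their main result on this score (Theorem~2 there) is that it controls the CMI. Our goal is a simpler proof of that theorem.

The original proof views mutual information as an entropy with respect to the product of two marginals. It obtains a logarithmic Sobolev inequality for this product from the tensorization theorem \citep[Theorem~4.4]{guionnet2003}, and then bounds each of the two resulting gradient terms by a Poincar\'e inequality. The only later proof that we know of follows the same argument for vector-valued variables \citep[Proposition~4]{baptista2022}. A logarithmic Sobolev inequality followed by a Poincar\'e inequality also leads to off-diagonal Hessian entries in the mean field estimates of \citet{lacker2024}.

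In Bayesian inference, the logarithmic Sobolev inequality of a prior is often applied to a likelihood function \citep{zahm2022}. In this way \citet[Theorem~1]{aras2019} bound mutual information by average Fisher information, assuming that the log-likelihood gradient has mean zero. \citet[Corollary~1]{li2024} state such a bound for the CMI. We take our test function from this line of work, and our Poincar\'e step from \citet{baptista2024}. Neither ingredient is new, although we have not found their combination in the literature. Combining them has three benefits.

First, the proof becomes one-dimensional. The product measure, the tensorization theorem, and one of the two Poincar\'e estimates are no longer needed. Second, the constant is halved, and the new constant is sharp. Third, the Poincar\'e estimate itself supplies the regularity of the marginal density that the argument requires. We therefore need no assumption about differentiating under an integral sign.

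Section~\ref{sec:measures} states the theorem and shows that it is sharp. Section~\ref{sec:one} explains the argument and compares it with the original, and Section~\ref{sec:dis} closes with two questions. The complete proof is in Appendix~\ref{app:main}. It uses two textbook facts, which we verify in Appendix~\ref{app:standard} to keep the paper self-contained.

\section{Measures of conditional dependence}\label{sec:measures}

For $i\neq j$, the CMI and the Hessian score are
\begin{align*}
 I(Z_i;Z_j|\bm{Z}_{-ij}) &= \int \pi(\bm{z})\log\frac{\pi(z_i,z_j|\bm{z}_{-ij})}{\pi(z_i|\bm{z}_{-ij})\,\pi(z_j|\bm{z}_{-ij})}\dd\bm{z},\\
 \Omega_{ij} &= \int |\partial_i\partial_j\log\pi(\bm{z})|^2\,\pi(\bm{z})\dd\bm{z}.
\end{align*}
The second definition presupposes that the mixed derivative exists. We only need it to exist in the following sense: $z_i\mapsto\partial_j\log\pi(\bm{z})$ is locally absolutely continuous for almost every $\bm{z}_{-i}$.\footnote{For positive, continuously differentiable $\pi$ with $\Omega_{ij}<\infty$, this covers both a weak mixed derivative and a classical one that exists everywhere. For the latter, see \citet[Theorem~7.21]{rudin1987}.}

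\begin{definition}
The logarithmic Sobolev constant $C(\rho)$ of a probability density $\rho$ on $\mathbb{R}^k$ is the least $C$ such that
\begin{equation}\label{eq:LSI}
 \Ent_\rho(h) := \int h\log\Big(\frac{h}{\int h\rho}\Big)\rho \;\le\; \frac{C}{2}\int\|\nabla\log h\|_2^2\,h\rho
\end{equation}
for every positive, continuously differentiable $h$ with $\int h\rho<\infty$.
\end{definition}

The assumptions of the next theorem are those of \citet[Theorem~2]{baptista2024}. Their conclusion is \eqref{eq:main} without the factor $1/2$.

\begin{theorem}\label{th:main}
Suppose that the density $\pi$ is strictly positive and continuously differentiable on $\mathbb{R}^d$, and that for some $C_0<\infty$ its univariate and bivariate conditionals satisfy
\begin{equation}\label{eq:assumption}
 C\big(\pi(\cdot|\bm{z}_{-i})\big)\le C_0,
 \qquad
 C\big(\pi(\cdot,\cdot|\bm{z}_{-ij})\big)\le C_0
\end{equation}
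for all $i\neq j$ and all values of the conditioning variables. Then, for all $i\neq j$,
\begin{equation}\label{eq:main}
 I(Z_i;Z_j|\bm{Z}_{-ij})\le\frac{C_0^2}{2}\,\Omega_{ij}.
\end{equation}
\end{theorem}

We prove Theorem~\ref{th:main} in Appendix~\ref{app:main}.

The proof uses only two consequences of \eqref{eq:assumption}: a logarithmic Sobolev inequality for $Z_j$ given $\bm{Z}_{-ij}$, and a Poincar\'e inequality for $Z_i$ given $\bm{Z}_{-i}$. If these hold with uniform constants $C_1$ and $C_2$, respectively, the same proof gives
\begin{equation}\label{eq:two}
 I(Z_i;Z_j|\bm{Z}_{-ij})\le\frac{C_1C_2}{2}\,\Omega_{ij}.
\end{equation}

\begin{remark}[Gaussian case]\label{rem:gauss}
Let $(Z_1,Z_2)$ be Gaussian with unit variances and correlation $r$, where $0<|r|<1$. This is the example considered by \citet{baptista2024}, and
\[
 I(Z_1;Z_2)=-\tfrac12\log(1-r^2),\qquad \Omega_{12}=\frac{r^2}{(1-r^2)^2}.
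\]
The logarithmic Sobolev constant of a Gaussian density is the largest eigenvalue of its covariance \citep{gross1975}, so \eqref{eq:assumption} holds with $C_0=1+|r|$. As $r\to0$,
\[
 \frac{I(Z_1;Z_2)}{C_0^2\,\Omega_{12}}\longrightarrow\frac12 .
\]
Hence the factor $1/2$ in \eqref{eq:main} cannot be lowered. Appending independent standard Gaussian components shows the same for every $d>2$.
\end{remark}

\section{Reduction to univariate inequalities}\label{sec:one}

We use two standard properties of \eqref{eq:LSI}. It extends from smooth to absolutely continuous test functions, and it implies the Poincar\'e inequality \citep[see][Section~5.1]{bakry2014}.

\begin{proposition}\label{prop:standard}
Let $\rho$ be a continuous, strictly positive density on $\mathbb{R}$ with $C(\rho)\le C<\infty$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:LSI} holds for every positive, locally absolutely continuous $h$ with $\int h\rho<\infty$.
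\item[(b)] Every locally absolutely continuous $f$ with $f'\in L^2(\rho)$ belongs to $L^2(\rho)$ and satisfies $\Var_\rho(f)\le C\int (f')^2\rho$.
\end{enumerate}
\end{proposition}

To describe the argument, let $(X,Y)$ have density $p$ with marginals $p_X$ and $p_Y$. For each $y$, consider the likelihood $h_y(x)=p(y|x)$. Its entropies under $p_X$ integrate exactly to the mutual information. Its logarithmic derivative is $\partial_x\log p$ minus the conditional mean of that function given $X=x$. The logarithmic Sobolev inequality in $x$ and the Poincar\'e inequality in $y$ therefore give
\begin{equation}\label{eq:chain}
 I(X;Y)=\int\Ent_{p_X}(h_y)\dd y
 \;\le\;\frac{C_0}{2}\,\mathbb{E}\Var\big(\partial_x\log p\,\big|\,X\big)
 \;\le\;\frac{C_0^2}{2}\,\mathbb{E}\,|\partial_y\partial_x\log p|^2 .
\end{equation}

The equality in \eqref{eq:chain} also shows why tensorization is unnecessary. That theorem rests on the subadditivity of entropy,
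\[
 \Ent_{p_X\otimes p_Y}(h)\le\mathbb{E}\Ent_{p_X}\big(h(\cdot,Y)\big)+\mathbb{E}\Ent_{p_Y}\big(h(X,\cdot)\big).
\]
For the test function $h=p/(p_Xp_Y)$ of the original proof, all three terms equal $I(X;Y)$. In this application, subadditivity only replaces the mutual information by two copies of itself, each of which must then be bounded. Omitting it removes both the second estimate and the factor of two.

\section{Discussion}\label{sec:dis}

The Hessian score controls the CMI through two univariate inequalities, one for each derivative in $\partial_i\partial_j\log\pi$. By Remark~\ref{rem:gauss}, this route loses nothing to leading order for weakly correlated Gaussian variables. We leave two questions aside.

\medskip
\noindent\textbf{Blocks of variables.} The chain \eqref{eq:chain} has an evident analogue for vectors, which is the setting of \citet{baptista2022}. Our treatment of regularity is written for scalar variables, and we have not extended it to that setting.

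\medskip
\noindent\textbf{Weaker assumptions.} The second condition in \eqref{eq:assumption} cannot simply be dropped. In Remark~\ref{rem:gauss}, the first condition alone holds with $C_0=1-r^2$. Then $C_0^2\Omega_{12}\le1$, while the mutual information diverges as $r\to1$. We do not know whether the first condition can be dropped.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Fix $\bm{z}_{-ij}$ and write $(x,y)=(z_j,z_i)$. Let $p(x,y)$ be the conditional density of this pair, with marginals $p_X$ and $p_Y$, and set $s=\partial_x\log p$. As a function of $(x,y)$, $p$ is proportional to $\pi$, so $\partial_ys=\partial_i\partial_j\log\pi$. The CMI and $\Omega_{ij}$ are thus the averages over $\bm{Z}_{-ij}$ of
\[
 I(p)=\iint p\log\frac{p}{p_Xp_Y}
 \qquad\text{and}\qquad
 \Omega(p)=\iint(\partial_ys)^2\,p .
\]
It suffices to show that $I(p)\le\frac12C_0^2\,\Omega(p)$ whenever $\Omega(p)<\infty$.

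\medskip
\emph{The inequality in $y$.} For almost every $x$, Proposition~\ref{prop:standard}(b) applies to the function $s(x,\cdot)$ and the density $p(\cdot|x)$. Let $b(x)=\int s(x,y)\,p(y|x)\dd y$ be its mean. Integrating the inequality against $p_X$ gives
\begin{equation}\label{eq:y}
 \iint(s-b)^2\,p\le C_0\,\Omega(p)<\infty .
\end{equation}

We next check that $b=(\log p_X)'$. Since $s$ and $1/p$ are locally bounded, \eqref{eq:y} shows that $b$ is locally integrable, so we can set $B(x)=\int_0^xb$. The function $\partial_x(pe^{-B})=(s-b)\,pe^{-B}$ is integrable on each strip $[-R,R]\times\mathbb{R}$, by \eqref{eq:y} and the Cauchy--Schwarz inequality. Its integral in $y$ vanishes for almost every $x$, by the definition of $b$. By Fubini's theorem, $\int pe^{-B}\dd y=p_Xe^{-B}$ is constant in $x$. Thus $p_X$ is a positive multiple of $e^B$, and in particular it is continuous.

\medskip
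\emph{The inequality in $x$.} Applying \eqref{eq:LSI} for $p$ to functions of $x$ alone shows that $C(p_X)\le C_0$. The function $h_y(x)=p(x,y)/p_X(x)$ is positive and locally absolutely continuous, with
\[
 (\log h_y)'=s(\cdot,y)-b
 \qquad\text{and}\qquad
 \int h_y\,p_X\dd x=p_Y(y).
\]
For almost every $y$, Proposition~\ref{prop:standard}(a) therefore gives
\[
 \int p\log\frac{p}{p_Xp_Y}\dd x\le\frac{C_0}{2}\int(s-b)^2\,p\dd x .
\]
The integrand on the left is at least $-p_Xp_Y$, so integrating in $y$ yields $I(p)$. By \eqref{eq:y}, we conclude that $I(p)\le\frac12C_0^2\,\Omega(p)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:standard}}\label{app:standard}

\begin{proof}
(a) Write $h=e^u$. We may assume that $\int(u')^2h\rho<\infty$. The weight $h\rho$ is continuous and positive, so $u'$ is locally square integrable. On each interval $[k,k+1]$, $k\in\mathbb{Z}$, approximate $u'$ in $L^2$ by a continuous function that vanishes at the endpoints. For any $\varepsilon>0$, sufficiently close approximations join into a continuous function $v$ with
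\[
 \int|v-u'|+\int(v-u')^2\,h\rho\le\varepsilon .
\]
Then $h_\varepsilon(x)=\exp\big(u(0)+\int_0^xv\big)$ is continuously differentiable, and $e^{-\varepsilon}h\le h_\varepsilon\le e^{\varepsilon}h$. As $\varepsilon\to0$, the right-hand side of \eqref{eq:LSI} for $h_\varepsilon$ converges to that for $h$, and $\int h_\varepsilon\rho\to\int h\rho$. Since $t\log t$ is bounded below, Fatou's lemma gives $\Ent_\rho(h)\le\liminf\Ent_\rho(h_\varepsilon)$, which proves (a).

(b) If $f$ is bounded, apply (a) to $h=e^{tf}$. As $t\to0$, this reads
\[
 \frac{t^2}{2}\Var_\rho(f)\le\frac{Ct^2}{2}\int(f')^2\rho+O(|t|^3),
\]
and the claim follows. For general $f$, apply the bounded case to the truncations $f_N=\max(-N,\min(f,N))$ to obtain
\[
 \frac12\iint\big(f_N(x)-f_N(x')\big)^2\rho(x)\rho(x')\dd x\dd x'=\Var_\rho(f_N)\le C\int(f')^2\rho .
\]
By Fatou's lemma, the double integral obeys the same bound with $f$ in place of $f_N$. Its inner integral is then finite for some $x'$. Hence $f\in L^2(\rho)$, and the bound is the claimed inequality.
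\end{proof}

\begin{thebibliography}{99}

\bibitem[Aras et~al.(2019)]{aras2019}
E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~A. Courtade.
A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors.
arXiv:1902.08582, 2019.

\bibitem[Bakry et~al.(2014)]{bakry2014}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}.
Springer, 2014.

\bibitem[Baptista et~al.(2022)]{baptista2022}
R.~Baptista, Y.~Marzouk, and O.~Zahm.
Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective.
arXiv:2207.08670, 2022.

\bibitem[Baptista et~al.(2024)]{baptista2024}
R.~Baptista, Y.~Marzouk, R.~Morrison, and O.~Zahm.
Learning non-Gaussian graphical models via Hessian scores and triangular transport.
\emph{Journal of Machine Learning Research}, 25(85):1--46, 2024. arXiv:2101.03093.

\bibitem[Gross(1975)]{gross1975}
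L.~Gross.
Logarithmic Sobolev inequalities.
\emph{American Journal of Mathematics}, 97(4):1061--1083, 1975.

\bibitem[Guionnet and Zegarlinski(2003)]{guionnet2003}
A.~Guionnet and B.~Zegarlinski.
Lectures on logarithmic Sobolev inequalities.
In \emph{S\'eminaire de Probabilit\'es XXXVI}, pages 1--134. Springer, 2003.

\bibitem[Lacker et~al.(2024)]{lacker2024}
D.~Lacker, S.~Mukherjee, and L.~C. Yeung.
Mean field approximations via log-concavity.
\emph{International Mathematics Research Notices}, 2024.

\bibitem[Li et~al.(2024)]{li2024}
F.~Li, A.~Belhadji, and Y.~Marzouk.
Nonlinear Bayesian optimal experimental design using logarithmic Sobolev inequalities.
arXiv:2402.15053, 2024.

\bibitem[Morrison et~al.(2017)]{morrison2017}
R.~E. Morrison, R.~Baptista, and Y.~Marzouk.
Beyond normality: Learning sparse probabilistic graphical models in the non-Gaussian setting.
In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1711.00950.

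\bibitem[Rudin(1987)]{rudin1987}
W.~Rudin.
\emph{Real and Complex Analysis}.
McGraw--Hill, third edition, 1987.

\bibitem[Zahm et~al.(2022)]{zahm2022}
O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk.
Certified dimension reduction in nonlinear Bayesian inverse problems.
\emph{Mathematics of Computation}, 91:1789--1835, 2022.

\end{thebibliography}

\end{document}
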